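# Slot-Limited LLM Inference with a KV-Cache Transfer Budget: Exact Worst-Case Capacity and Insensitive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cluster serving a large language model (LLM) can decode a request on the GPU that processed its prompt, or move its key–value (KV) cache to another GPU. We determine how much throughput a given amount of such movement buys. In our model, arrivals are Poisson, work is continuous, each GPU has a fixed number of slots, and resident prompts may be interleaved. GPU types and their menus of batch configurations are arbitrary, and at most a fraction $\varepsilon$ of requests may move between the two phases.

We prove that the many-GPU capacity, in the worst case over length distributions with given means, is the value of an explicit linear program. Exponential lengths are a worst case. One policy attains this value for every distribution, using only the two means after a randomized initialization. It rejects at most a fraction $\sqrt{12/n_{\min}}$ of requests, where $n_{\min}$ is the number of GPUs of the rarest type. On identical $B$-slot GPUs that may leave a decode out of an iteration, unlimited transfer raises capacity by at most a factor $1+E(B-1,B-1)\approx1+\sqrt{2/(\pi B)}$, where $E$ is Erlang's loss formula. This factor is sharp, and we also find the sharp factor for every budget $\varepsilon$.

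## 1. Introduction

An LLM request has a *prefill* phase, which reads the prompt, and a *decode* phase, which writes the answer. A colocated cluster runs both phases on one GPU (Agrawal et al. 2024). A disaggregated cluster runs them on different GPUs and ships the KV cache between them (Patel et al. 2024, Zhong et al. 2024). The choice determines what network the cluster needs.

**The free-transfer assumption.** Lin, Han, Ding and Zhang (2026) model prefill–decode contention in a large cluster. They derive a planning linear program (LP) and a gate-and-route policy that attains it asymptotically, for identical GPUs and exponential service times. Their router can place a finished prefill on any GPU at no cost. This keeps the decode slots full, and it lets the LP treat prefill and decode capacity as two cluster-wide totals. Their analysis therefore leaves open how much of the performance depends on moving caches.

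**Why totals are not enough.** Without transfers, a GPU can replace a finished decode only by completing a prefill itself. Its batch size then fluctuates, and it cannot remain in its most efficient configuration. Under ordinary scheduling rules, these fluctuations depend on the whole distribution of prompt and output lengths.

We ask: ***What load can a large cluster guarantee when only a fraction $\varepsilon$ of its requests may change GPU, and which policy achieves it?***

**Our approach.** Call the number of decodes on a GPU its *level*. A prefill that finishes in place raises the level from $k$ to $k+1$, and a finished decode lowers it again. We compare the prefill capacity supplied at level $k$ with the decode capacity supplied at level $k+1$. The *overlap* of these two profiles turns out to be exactly the traffic that can be guaranteed without transfers.

**Our contributions.** All results concern the slot model of Section 2.

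1. *Exact worst-case capacity.* Adding one overlap constraint to the free-transfer LP gives the many-GPU capacity for each budget, in the worst case over workloads with given mean lengths (Theorem 1). The upper bound covers all non-anticipating policies and persists when prompt lengths are known.

2. *An insensitive policy.* A pull-based rule attains the LP for any joint law of prompt and output lengths with finite means, and any mix of GPU types (Theorem 2). Its guarantee is explicit for every cluster size and horizon. Beyond its means, the law is used only to draw the initial state. For the throughput objective, with interleaved prefills, this addresses two directions left open by Lin et al.: general service distributions and heterogeneous hardware.

3. *A sharp bound on the value of transfer.* On identical GPUs that may leave a decode out of an iteration, we find the largest possible ratio between the capacity with unlimited transfer and the capacity with budget $\varepsilon$ (Theorem 3). At $\varepsilon=0$, the gain is at most 18.1% with 16 slots and at most 4.9% with 256 slots.

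4. *Consequences and limits.* We obtain closed forms for the mixed/solo model of Lin et al. (Corollary 1). The bound of Theorem 3 survives bounded, additive attention costs (Proposition 1). It can fail if prompts cannot be interleaved: colocation can then lose half of the capacity for any number of slots (Proposition 2).

### 1.1 Literature Review

Systems studies find that the benefit of disaggregation depends on the workload and the hardware (Mitra et al. 2025). Several recent designs send only selected requests to a remote prefill pool (Arun et al. 2026, Li et al. 2026, Qin et al. 2026). Among analytical studies, Pandey et al. (2026) size the two pools of a fully disaggregated cluster, and Liu et al. (2026) model its transfer link as a queue. Both take the architecture as given.

For a single server, Dai et al. (2025) prove that a broad class of work-conserving schedulers is throughput optimal under a token budget. They also show that a cap on the batch size leads to a two-dimensional convex region, in which work conservation can fail. Ao et al. (2025) treat growing KV memory. The work closest to ours is Lin et al. (2026), whose capacity constraints correspond to our case $\varepsilon=1$ with one GPU type and two configurations. We know of no earlier characterization of capacity under a transfer budget.

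Our policy rests on the classical link between partial balance and insensitivity (Kelly 1979, Whittle 1985, Bonald and Proutière 2002, Zachary 2007). Bonald et al. (2004), Jonckheere and Prabhu (2016) and Comte (2018) use this link for load balancing. Leino and Virtamo (2006) optimize over insensitive policies by linear programming, and Stolyar (2015) analyzes pull-based dispatch. Erlang's formula is classical in machine-repair models, and Levi and Radovanović (2010) use it to compare a policy with an LP. One of our hard workloads adapts the mixture that Bonald and Proutière use to show that insensitivity requires partial balance.

What is new here is the overlap characterization, a transfer protocol that preserves partial balance, and the sharp ratio of Theorem 3.

### 1.2 Organization

Section 2 defines the model. Section 3 states the capacity theorem, and Section 4 gives the policy. Section 5 bounds the value of transfer, Section 6 varies two assumptions, and Section 7 concludes. All proofs are in the electronic companion.

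## 2. Problem Formulation

### 2.1 Slots and Batch Configurations

The cluster has $n$ GPUs of finitely many types. There are $n\omega_h$ GPUs of type $h$, where $\omega_h>0$ is fixed, and we put $n_{\min}=n\min_h\omega_h$. A type-$h$ GPU holds at most $B_h$ requests, called its *residents*. Its *level* is the number of residents that have finished prefill. Let $B_{\max}=\max_hB_h$.

Type $h$ has a finite menu of configurations. Configuration $j$ has four parameters $(p_j,s_j,k_j,\ell_j)$:

- It processes up to $p_j$ prompt tokens per unit time, divided in any way among the resident prefills.
- It advances each decode at speed at most $s_j$, and all decodes together at speed at most $s_jk_j$.
- It is available at levels $k\le\ell_j$.

Thus $k$ decodes can receive total speed $d_j(k)=s_j\min\{k,k_j\}$. A GPU may time-share its available configurations and may idle. As in Lin et al., work is processed continuously at these rates.

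An iteration with $c$ prompt tokens, $k$ decodes and duration $\tau(c,k)$ gives $p_j=c/\tau(c,k)$, $s_j=1/\tau(c,k)$ and $k_j=k$. No functional form is imposed on $\tau$. Setting $\ell_j=k_j$ reserves the configuration for levels at which it can serve every resident decode. We call the menu *unrestricted* if $\ell_j=B_h$ for all $j$, so that decodes may sit out an iteration.

Dividing the prefill rate among residents represents taking their chunks in turn, so one chunk per iteration suffices. Lin et al. instead require each prefill to run to completion. Proposition 2 shows that this difference matters.

### 2.2 The Stochastic Model

**Workloads.** Requests arrive in a Poisson process of rate $n\lambda$. They carry independent triples $(i,P,D)$ with a common law $\mathcal W$. Here $i$ is a label revealed on arrival, and $P,D>0$ are the prompt and output lengths. We assume only that the means $\bar P$ and $\bar D$ are finite. The label may be a class, the prompt length, or a prediction of $D$.

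**Admissible policies.** The system starts empty. Requests may wait outside the GPUs, and may be rejected on arrival or while waiting. A request that takes a slot keeps it until completion, with one exception. Between its two phases it may be *transferred*: it releases its slot, may wait in an unlimited shared buffer, and then takes a slot on any GPU. The move itself takes no time.

A policy may know $\mathcal W$ and may randomize. It observes arrivals, labels, work done and phase completions.

**Objective.** Let $S^n(T)$ and $M^n(T)$ count completed requests and transfers up to time $T$. For $\varepsilon\in[0,1]$, call $\lambda$ *$\varepsilon$-sustainable* if some sequence of policies satisfies

$$
\lim_{n\to\infty}\liminf_{T\to\infty}\frac{\mathbb E S^n(T)}{nT}=\lambda,
\qquad
\limsup_{n\to\infty}\limsup_{T\to\infty}\frac{\mathbb E M^n(T)}{nT}\le\varepsilon\lambda .
$$

The *capacity* $\kappa_{\mathcal W}(\varepsilon)$ is the supremum of such $\lambda$.

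## 3. Steady-State Planning under a Transfer Budget

A *plan* $x$ specifies the fraction of time $x_{h,k,j}\ge0$ that a type-$h$ GPU spends at level $k$ in configuration $j$. We require $x_{h,k,j}=0$ for $k>\ell_j$, and $\sum_{k,j}x_{h,k,j}\le1$. For $0\le k<B_h$, define

$$
F_{h,k}=\frac1{\bar P}\sum_jx_{h,k,j}\,p_j,
\qquad
G_{h,k}=\frac1{\bar D}\sum_jx_{h,k+1,j}\,d_j(k+1). \tag{1}
$$

These are the prefill supply at level $k$ and the decode supply at level $k+1$, in requests per unit time. Let $\kappa(\varepsilon)$ be the value of

$$
\begin{aligned}
\max_{x,\,r}\quad & r\\
\text{s.t.}\quad & r\le F(x):=\textstyle\sum_{h,k}\omega_hF_{h,k}, &&\text{(Prefill Supply)}\\
& r\le G(x):=\textstyle\sum_{h,k}\omega_hG_{h,k}, &&\text{(Decode Supply)}\\
& (1-\varepsilon)r\le O(x):=\textstyle\sum_{h,k}\omega_h\min\{F_{h,k},G_{h,k}\}. &&\text{(Overlap)}
\end{aligned}\tag{2}
$$

With one auxiliary variable for each minimum, this is an LP whose size does not depend on $n$. The workload enters only through $\bar P$ and $\bar D$.

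**Theorem 1 (Exact worst-case capacity).** *Fix the hardware, the means $\bar P,\bar D$, and $\varepsilon\in[0,1]$.*

1. *Every workload with these means satisfies $\kappa(\varepsilon)\le\kappa_{\mathcal W}(\varepsilon)\le\kappa(1)$.*
2. *If $P$ and $D$ are independent exponentials and the label is constant, then $\kappa_{\mathcal W}(\varepsilon)=\kappa(\varepsilon)$.*
3. *The infimum of $\kappa_{\mathcal W}(\varepsilon)$ over workloads with these means and constant prompt length also equals $\kappa(\varepsilon)$.*

Hence $\min_{\mathcal W}\kappa_{\mathcal W}(\varepsilon)=\kappa(\varepsilon)$, and $\kappa_{\mathcal W}(1)=\kappa(1)$ for every workload. Part 3 matters because real schedulers see the prompt. It shows that uncertainty about the output alone forces the overlap constraint. For a particular workload and $\varepsilon<1$, the capacity may exceed $\kappa(\varepsilon)$.

## 4. Pull-and-Transfer Control

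### Static Planning

Fix $0<\lambda\le\kappa(\varepsilon)$ and a plan $x$ that satisfies (2) with $r=\lambda$. Choose nonnegative *local*, *export* and *import* flows

$$
u^0_{h,k}\le\min\{F_{h,k},G_{h,k}\},\qquad
u^1_{h,k}\le F_{h,k}-u^0_{h,k},\qquad
u^2_{h,k}\le G_{h,k}-u^0_{h,k}, \tag{3}
$$

whose totals $\Lambda_f=n\sum_{h,k}\omega_hu^f_{h,k}$ are

$$
\Lambda_0=(1-\varepsilon)n\lambda,\qquad \Lambda_1=\Lambda_2=\varepsilon n\lambda .
$$

The three constraints of (2) make this possible. Set $u^f_{h,k}=0$ outside $0\le k<B_h$. Choose probability vectors $\pi_h$ on $\{0,\dots,B_h\}$ with $\pi_h(k)\ge\sum_jx_{h,k,j}$.

### Dynamic Control

A GPU is either *running*, with all slots filled, or *waiting*, with exactly one vacancy. A waiting GPU does no work and displays a flag $f\in\{0,1,2\}$. Flags 0 and 1 ask for a new request, and flag 2 asks for a transferred one. Let $H_f$ be the number of GPUs with flag $f$, and put $\chi_f=\mathbf 1\{H_f>0\}$. Flags with $\Lambda_f=0$ never occur and are omitted from products.

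**Service.** A running type-$h$ GPU at level $k$ uses the total prefill and decode speeds

$$
\bar P\,\frac{u^0_{h,k}+\chi_2u^1_{h,k}}{\pi_h(k)}
\qquad\text{and}\qquad
\bar D\,\frac{u^0_{h,k-1}+\chi_1u^2_{h,k-1}}{\pi_h(k)}. \tag{4}
$$

Each total is shared equally among the residents in that phase.

**Routing.**

1. *Arrival.* With probability $1-\varepsilon$, the request goes to a uniformly chosen flag-0 GPU, provided $H_0>0$. With probability $\varepsilon$, it goes to a uniformly chosen flag-1 GPU, provided $H_1H_2>0$. If the relevant condition fails, it is rejected.
2. *Prefill completion at level $k$.* The request stays or moves with odds $u^0_{h,k}:\chi_2u^1_{h,k}$. If it moves, it goes to a uniformly chosen flag-2 GPU, and its old GPU raises flag 1.
3. *Decode completion at level $k+1$.* The GPU raises flag 0 or flag 2 with odds $u^0_{h,k}:\chi_1u^2_{h,k}$.

**Initialization.** A *pattern* $z$ lists the level $k_g$ of each GPU $g$ and, if it is waiting, its flag $f_g$. Writing $h_g$ for its type, define

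$$
\Phi(z)=\prod_f\frac{H_f!}{\Lambda_f^{H_f}}\ \prod_{g\text{ running}}\pi_{h_g}(k_g)\prod_{g\text{ waiting}}u^{f_g}_{h_g,k_g}. \tag{5}
$$

The *mark* of a resident is its triple $(i,P,D)$ together with the work $v$ done in its current phase. The *equilibrium* mark laws are $\mathcal W(d\cdot)\,\mathbf 1\{0\le v<P\}\,dv/\bar P$ for a prefill and $\mathcal W(d\cdot)\,\mathbf 1\{0\le v<D\}\,dv/\bar D$ for a decode.

At time zero the policy draws a pattern with probability proportional to $\Phi$. It fills the occupied slots with simulated requests carrying independent equilibrium marks. These requests earn nothing. This is the only use of $\mathcal W$ beyond its two means.

**Theorem 2 (Insensitivity and finite-cluster guarantee).** *For every workload with means $\bar P,\bar D$, the policy is admissible. At every time, the pattern has law proportional to $\Phi$, and the marks are conditionally independent with their equilibrium laws. An arrival is rejected with probability at most $\sqrt{12/n_{\min}}$. For all $n$ and $T>0$,*

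$$
\frac{\mathbb ES^n(T)}{nT}\ge\lambda\Big(1-\sqrt{12/n_{\min}}\Big)-\frac{B_{\max}}T,
\qquad
\frac{\mathbb EM^n(T)}{nT}\le\varepsilon\lambda. \tag{6}
$$

*The expected fraction of waiting GPUs is at most $\sqrt{3/n}$.*

No request ever waits outside a GPU, so abandonment from the prefill and decode queues would not affect (6). The proof also shows that transferred requests have law $\mathcal W$. The policy therefore moves at most a fraction $\varepsilon$ of the offered prompt tokens in expectation.

## 5. The Value of KV-Cache Transfer

In this section the GPUs are identical, with $B\ge2$ slots, and $b=B-1$.

### 5.1 A Sharp Bound for Unrestricted Menus

For $a>0$ and $0\le m\le b$, let $\nu_{a,m}$ be the Poisson law with mean $a$, conditioned on $\{m,\dots,b\}$. Let $\bar k(a,m)$ be its mean, and put $e(a,m)=m\,\nu_{a,m}(m)/a$. Erlang's loss formula is $E(b,a)=\nu_{a,0}(b)$, and it satisfies $\bar k(a,0)=a(1-E(b,a))$.

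The numbers $e(b,m)$ increase from 0 to 1 as $m$ goes from 0 to $b$. Let $\Delta_b$ be the piecewise linear function on $[0,1]$ with vertices

$$
\Delta_b\big(e(b,m)\big)=1-\bar k(b,m)/b,\qquad m=0,\dots,b .
$$

**Theorem 3 (Value of transfer).** *For identical GPUs with any unrestricted menu, any workload, and any $\varepsilon\in[0,1]$,*

$$
\kappa_{\mathcal W}(1)=\kappa(1)\le\big(1+\Delta_b(\varepsilon)\big)\kappa(\varepsilon)\le\big(1+\Delta_b(\varepsilon)\big)\kappa_{\mathcal W}(\varepsilon). \tag{7}
$$

*For each $B$, one menu and workload with positive capacity give equality for all $\varepsilon$. Moreover, $\Delta_b(0)=E(b,b)$, and $\Delta_b(\varepsilon)\le1/(2\varepsilon b)$ for $\varepsilon>0$.*

Classically, $E(b,b)\sim\sqrt{2/(\pi b)}$. Its values for $B=16$, $64$ and $256$ are about $0.180$, $0.094$ and $0.048$. With 256 slots, transferring one request in ten leaves less than 2% to gain.

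Neither hardware hypothesis can be dropped. If one type can only prefill and another can only decode, then $\kappa(\varepsilon)=0$ for all $\varepsilon<1$. Suppose instead that identical GPUs can prefill only at level 0, at rate $p$, and otherwise decode $B$ streams at speed $s$. Then $1/\kappa(0)=\bar P/p+\bar D/s$ and $1/\kappa(1)=\bar P/p+\bar D/(Bs)$, so the ratio can approach $B$.

Within this model, a large throughput gain from disaggregation must therefore come from specialized hardware or from a rule against stalling decodes. Theorem 1 covers both cases.

### 5.2 The Mixed/Solo Model

Lin et al. use two configurations. A *mixed* iteration lasts $\tau$ and carries $C$ prompt tokens and up to $b$ decodes. A *solo* iteration lasts $1/\gamma$ and carries up to $B$ decodes. We treat this menu as unrestricted and adopt their efficiency condition $\gamma\tau\ge b/B$.

For revenue, let class $i$ have arrival rate $\lambda_i$ per GPU, mean lengths $P_i,D_i$, and completion reward $w_i\ge0$. Let $R^\star$ be the maximum of $\sum_iw_ir_i$ over $0\le r_i\le\lambda_i$ and $\phi\in[0,1]$, subject to

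$$
\sum_ir_iP_i\le C\phi/\tau,\qquad \sum_ir_iD_i\le b\phi/\tau+B\gamma(1-\phi). \tag{8}
$$

Their constraints imply (8), with $\phi$ the fraction of mixed GPUs. So $R^\star$ is at least the value of their bundled-revenue LP.

**Corollary 1.**

1. *With $a=C\bar D/\bar P$,*
$$
\frac1{\kappa(0)}=\frac{\tau\bar P}C+\frac{\bar D}{B\gamma}\,E(b,a),
\qquad
\frac1{\kappa(1)}=\frac{\tau\bar P}C+\frac{\bar D}{B\gamma}\Big(1-\frac ba\Big)^+ .
$$
*If $a>b$, then $\kappa(b/a)=\kappa(1)$ and $\kappa(1)/\kappa(0)\le1+b/(a(a-b))$.*

2. *For arbitrary length distributions within the classes, there is a policy that transfers at most a fraction $\varepsilon$ of the offered requests in expectation and has expected revenue rate per GPU over $[0,T]$ at least*
$$
\frac{1-\sqrt{12/n}}{1+\Delta_b(\varepsilon)}\,R^\star-\frac{B\max_iw_i}{T}.
$$

Forbidding transfers thus replaces the fluid term $(1-b/a)^+$ by Erlang's formula. As an illustration, take an equal mix of the two synthetic classes of Lin et al., with $B=16$ and $C=256$. Then $\bar P=1650$, $\bar D=700$ and $a\approx108.6$. Once prefills are interleaved, unlimited transfer adds less than 0.15% to the capacity for this mix.

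## 6. Extensions: Attention Costs and Uninterrupted Prefills

### 6.1 Context-Dependent Iteration Times

Lin et al. measure a term in the iteration time that is linear in the KV load, but leave it out of their theory. To include such terms, let each token take additional GPU time $c\ge0$. Here $c$ is a bounded measurable function of the request's phase and of the prompt and output tokens processed so far.

If the menu gives the residents speeds $\sigma_1,\sigma_2,\dots$, their actual speeds are then $\sigma_l/(1+\sum_{l'}\sigma_{l'}c_{l'})$. Let $\bar A$ be the mean total additional time per request, and let $\kappa^c_{\mathcal W}$ be the capacity in this model.

**Proposition 1.** *For identical GPUs with $\kappa(\varepsilon)>0$,*

$$
\frac1{\kappa^c_{\mathcal W}(\varepsilon)}\le\frac1{\kappa(\varepsilon)}+\bar A,
\qquad
\frac1{\kappa^c_{\mathcal W}(1)}=\frac1{\kappa(1)}+\bar A .
$$

*In particular, $\kappa^c_{\mathcal W}(1)\le(1+\Delta_b(\varepsilon))\,\kappa^c_{\mathcal W}(\varepsilon)$ for unrestricted menus with $B\ge2$.*

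### 6.2 Prefills That Run to Completion

**Proposition 2.** *Suppose transfers are forbidden and each GPU must finish one prompt before working on another. For every $B\ge2$ and $\delta>0$, there are identical GPUs with an unrestricted menu, and a workload, such that $\kappa(1)=1$ but no rate above $1/2+\delta$ is sustainable.*

Without interleaving, transfer can thus be worth a factor of two however large $B$ is. With interleaving, Theorem 3 limits the gain to order $B^{-1/2}$.

## 7. Conclusions

In the slot model, the throughput that a transfer budget guarantees is governed by the overlap between the prefill and decode supply profiles. The resulting LP is achievable for every length distribution with finite means, and it cannot be improved for exponential lengths. On identical GPUs with unrestricted menus, the largest possible gain from transfer is an Erlang loss probability.

Three questions remain. First, slots are a proxy for memory, and we have not treated a constraint on the total size of growing caches. Second, our objective is throughput: the policy shares prefill capacity and pauses GPUs that have a vacancy, and we prove no tail-latency bound. Third, for a given workload with informative labels, we have only located the capacity between $\kappa(\varepsilon)$ and $\kappa(1)$.

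---

# Electronic Companion

## EC.1 Proof of Theorem 1

The bound $\kappa_{\mathcal W}(\varepsilon)\ge\kappa(\varepsilon)$ follows from Theorem 2, whose proof does not use this section. For the upper bounds, fix an $\varepsilon$-sustainable rate $\lambda$ and policies that sustain it.

Given $n$ and $T$, let $x_{h,k,j}$ be the expected fraction of $[0,T]$ spent at level $k$ in configuration $j$, averaged over the type-$h$ GPUs. This is a plan. On those GPUs, the expected prompt work done at level $k$ is at most $nT\omega_h\bar PF_{h,k}$. The expected decode work done at level $k+1$ is at most $nT\omega_h\bar DG_{h,k}$.

For a count $N$, write $[N]=\mathbb EN/(nT)$. Simultaneous events are processed one at a time in a fixed order. Plans form a compact set, so we may let $T\to\infty$ and then $n\to\infty$ along subsequences on which $x$ converges.

**Part 1.** Fix $K>0$. Each unfinished or rejected request accounts for at most $K$ of the truncated work $\min\{P,K\}$. Therefore

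$$
\bar PF(x)\ge\lambda\,\mathbb E\min\{P,K\}-K\big(\lambda-[S^n(T)]\big).
$$

Passing to the limit and then letting $K\to\infty$ gives $F(x)\ge\lambda$. The same argument gives $G(x)\ge\lambda$. Hence $\lambda\le\kappa(1)$.

**Part 2.** On type-$h$ GPUs, let $U_{h,k}$ count prefill completions at level $k$. Regard each as raising the level to $k+1$, even if a transfer follows at once. Let $V_{h,k}$ and $M_{h,k}$ count decode completions and outgoing transfers at level $k+1$.

Only the last two kinds of event lower the level from $k+1$ to $k$. On each GPU, upcrossings exceed downcrossings by at most one. Thus

$$
U_{h,k}-M_{h,k}\le V_{h,k}+n\omega_h .
$$

By memorylessness, the completion intensity of a phase is its speed divided by its mean length. So $[U_{h,k}]\le\omega_hF_{h,k}$ and $[V_{h,k}]\le\omega_hG_{h,k}$. It follows that

$$
[U_{h,k}]-[M_{h,k}]\le\omega_h\min\{F_{h,k},G_{h,k}\}+\omega_h/T .
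$$

Summing gives $[S^n(T)]-[M^n(T)]\le O(x)+B_{\max}/T$. In the limit, $(1-\varepsilon)\lambda\le O(x)$. With Part 1, this shows that $(x,\lambda)$ is feasible in (2).

**Part 3.** Fix $q\in(0,1)$ and use a constant label. Let $P=\bar P$ and $D=q\bar D+IY$, where $I$ is Bernoulli$(q)$ and $Y$ is an independent exponential with mean $(1-q)\bar D/q$. Then $\mathbb ED=\bar D$.

Say that a request is *tested* when its output reaches $q\bar D$. It is *long* from then on if it does not finish at the test. The *height* of a GPU is its number of long residents.

Redefine $x$ with height in place of level. Height never exceeds level, so $x$ is still a plan. The bound on prompt work remains valid. The bound on decode work holds for the work done on long requests, because any $k+1$ decodes receive total speed at most $d_j(k+1)$.

Let $N_{h,k}$ count tests at height $k$ on type-$h$ GPUs. Each test raises the height with probability $q$, independently of the past. Long requests never move, and they finish at rate $q/((1-q)\bar D)$ per unit of work. Comparing upcrossings with downcrossings gives

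$$
[N_{h,k}]\le\frac{\omega_hG_{h,k}}{1-q}+\frac{\omega_h}{qT}. \tag{EC.1}
$$

Let $N'_{h,k}\le N_{h,k}$ count the tests of requests that were not transferred. Consider one visit of a GPU to height $k$. Such a request, if tested during the visit, was either resident when the visit began or received its whole prefill on this GPU during the visit. There are at most $B_{\max}$ requests of the first kind. If $J_{h,k}$ counts the visits, then

$$
[N'_{h,k}]\le\omega_hF_{h,k}+B_{\max}[J_{h,k}]. \tag{EC.2}
$$

Each long request changes a height at most twice, so $\sum_{h,k}[J_{h,k}]\le1/T+2q\lambda$.

We have $S^n(T)\le\sum N_{h,k}$ and $S^n(T)-M^n(T)\le\sum N'_{h,k}$. By the prompt-work bound, (EC.1) and (EC.2), the limiting plan satisfies

$$
\lambda\le F(x),\qquad \lambda\le\frac{G(x)}{1-q},\qquad (1-\varepsilon)\lambda\le\frac{O(x)}{1-q}+2q\lambda B_{\max}.
$$

The first inequality bounds $\lambda$ uniformly in $q$. As $q\to0$, every limit point of $(x,\lambda)$ is feasible in (2). So the capacities of these workloads converge to $\kappa(\varepsilon)$. ∎

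## EC.2 Proof of Theorem 2

**Step 1: Admissibility.** The rules lead only to patterns with $\Phi>0$, because a positive flow in (3) forces $\pi_h>0$ at the levels that supply it. At level $k$, use configuration $j$ for a fraction $x_{h,k,j}/\pi_h(k)$ of the time. This offers prefill speed $\bar PF_{h,k}/\pi_h(k)$ and decode speed $\bar DG_{h,k-1}/\pi_h(k)$, and both can be shared equally. By (3), they dominate the speeds (4). Removing the simulated requests can only lower the true level, so the configurations remain available.

**Step 2: Motion between events.** An *event* is an admission or a phase completion. Let $\mu$ be the finite measure that gives pattern $z$ the mass $\Phi(z)$, with independent equilibrium marks. Residents in the same phase on the same GPU are unordered. We will show that $\mu$ is invariant.

Fix a pattern $z$ and the residents' triples. The vector of work done moves through a box at constant velocity, and $\mu$ is uniform on that box. Admissions interrupt the motion at the constant rate $\alpha(z)=\Lambda_0\chi_0+\Lambda_1\chi_1\chi_2$. Define

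- $\mu^+$ as $\alpha\mu$ plus the flux of $\mu$ through the faces where a phase begins;
- $\mu^-$ as $\alpha\mu$ plus the flux of $\mu$ through the faces where a phase ends.

Start the process from $\mu^+$ and stop it at the next event. Consider a line of motion, at travel time $t$ from its entrance. The expected occupation there has density, relative to $\mu$,

$$
e^{-\alpha t}+\int_0^t\alpha e^{-\alpha(t-t')}\,dt'=1 .
$$

So the expected occupation measure is $\mu$, and the state just before the event has measure $\mu^-$. The same holds when the velocity is zero and $\alpha>0$. Patterns with zero velocity and $\alpha=0$ never change, so their part of $\mu$ is invariant and can be set aside.

Suppose the residents in one phase on one GPU share a total speed $\sigma$. The flux through their beginning faces then equals the flux through their ending faces. It has mass $\Phi(z)\sigma/\bar P$ for prefill and $\Phi(z)\sigma/\bar D$ for decode. Under either flux, the request on the face has law $\mathcal W$, and all other residents have independent equilibrium marks. Ties have measure zero.

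A new arrival also has law $\mathcal W$, independently of the residents. Hence every event produces the mark distribution that $\mu^+$ requires. To show that events map $\mu^-$ to $\mu^+$, it remains to check three equalities of total mass, for each pattern and each GPU:

- (a) the flux of admissions to that GPU that produce the pattern equals the GPU's prefill-completion flux in the pattern;
- (b) the flux of new decodes on that GPU that produce the pattern equals the GPU's decode-completion flux in the pattern;
- (c) the total flux of departures that produce the pattern equals $\alpha(z)\Phi(z)$.

**Step 3: Decomposition into cycles.** We split the flux into cycles $z\to z'\to z''\to z$. Each consists of an admission, a prefill completion on the admitting GPU, and a departure from the GPU that received the decode. Below, $H_f$ refers to $z$, and type subscripts are suppressed.

*Local cycles.* Let $g$ have flag 0 and level $k$ in $z$. In $z'$ it runs at level $k$, and in $z''$ it runs at level $k+1$. By (5),

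$$
\Phi(z)\frac{\Lambda_0}{H_0}=\Phi(z')\frac{u^0_k}{\pi(k)}=\Phi(z'')\frac{u^0_k}{\pi(k+1)} .
$$

These are the fluxes of the three transitions. Give the cycle this common weight.

*Transfer cycles.* In $z$, let $g$ have flag 1 and level $k$, and let $g'$ have flag 2 and level $k'$. The pattern $z'$ differs from $z$ only in that $g$ runs at level $k$. The pattern $z''$ differs from $z$ only in that $g'$ runs at level $k'+1$. Give this cycle the weight $\psi=\Phi(z)\Lambda_1/(H_1H_2)$. Since $\Lambda_1=\Lambda_2$, the three fluxes are

$$
\Phi(z)\frac{\Lambda_1}{H_1}=H_2\psi,\qquad
\Phi(z')\frac{u^1_k}{\pi(k)}\frac1{H_2}=\psi,\qquad
\Phi(z'')\frac{u^2_{k'}}{\pi(k'+1)}=H_1\psi .
$$

The first transition lies on $H_2$ cycles, one for each choice of $g'$. The second lies on one cycle. The third lies on $H_1$ cycles, one for each choice of $g$.

The conditions on $H_1$ and $H_2$ in the policy ensure that every transition with positive flux lies on a cycle. So each flux is the sum of the weights of the cycles through it. Every cycle contributes equally to both sides of (a), (b) and (c), which proves all three.

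Thus $\mu^+$ is a finite invariant measure for the chain of states just after events. There is no explosion, since each request causes at most three events. Let $X_t$ be the full state and $T_1$ the first event time. For bounded $\varphi$ and $\zeta>0$, put $R(\cdot)=\mathbb E_\cdot\int_0^\infty e^{-\zeta t}\varphi(X_t)\,dt$. Dynkin's formula and Step 2 give

$$
\int(\zeta R-\varphi)\,d\mu=\mathbb E_{\mu^+}\big[R(X_{T_1})-R(X_0)\big]=0 .
$$

So $\mu$ is invariant for every normalized resolvent, and hence for the process.

**Step 4: The rejection probability.** Put $\beta_{g,f}=\sum_ku^f_{h_g,k}/\Lambda_f$. These numbers sum to one over $g$ and are equal within each type. Therefore $\sum_g\beta_{g,f}^2\le1/n_{\min}$.

For $\xi\ge0$, with one coordinate for each flag in use, let

$$
\eta_g=\sum_f\beta_{g,f}\xi_f,\qquad W(\xi)=e^{-\sum_f\xi_f}\prod_g(1+\eta_g).
$$

Expand the product and use $\int_0^\infty t^He^{-t}dt=H!$. This shows that $\sum_z\Phi(z)=\int W\,d\xi$. It also shows that the patterns with $H_f=0$ have total weight equal to the integral of $W$ over the face $\xi_f=0$. That integral equals $\int(-\partial_fW)\,d\xi$, and

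$$
-\partial_f\log W=1-\sum_g\frac{\beta_{g,f}}{1+\eta_g}=\sum_g\beta_{g,f}\frac{\eta_g}{1+\eta_g}.
$$

Write $\langle\cdot\rangle$ for expectation under the density proportional to $W$. Integration by parts gives $\langle-\xi_f\,\partial_f\log W\rangle=1$. Summing over at most three flags,

$$
\Big\langle\sum_g\frac{\eta_g^2}{1+\eta_g}\Big\rangle\le3 .
$$

By the Cauchy–Schwarz inequality,

$$
\mathbb P(H_f=0)=\Big\langle\sum_g\beta_{g,f}\frac{\eta_g}{1+\eta_g}\Big\rangle\le\sqrt{3/n_{\min}} .
$$

In the same way, the expected number of waiting GPUs is $\langle\sum_g\eta_g/(1+\eta_g)\rangle\le\sqrt{3n}$.

Poisson arrivals see the stationary law. So the rejection probability is at most $(1-\varepsilon+2\varepsilon)\sqrt{3/n_{\min}}\le\sqrt{12/n_{\min}}$. At most $nB_{\max}$ admitted requests are unfinished at time $T$, which gives the first bound in (6). By Step 3, the transfer flux equals the flux of admissions to flag-1 GPUs. Its rate is at most $\Lambda_1$, which gives the second bound. ∎

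## EC.3 Proof of Theorem 3

By Theorem 1, only the middle inequality of (7) needs proof, and we may assume $\kappa(1)>0$. Dividing a plan by its rate gives

$$
\frac1{\kappa(\varepsilon)}=\min\Big\{\sum_{k,j}x_{k,j}:\ x\ge0,\ F(x)\ge1,\ G(x)\ge1,\ O(x)\ge1-\varepsilon\Big\}. \tag{EC.3}
$$

The right side is convex and nonincreasing in $\varepsilon$.

**Truncated Poisson profiles.** Let $\nu=\nu_{a,m}$, with mean $\bar k$, and suppose $a\ge b$ or $m=0$. Define

$$
\hat\nu(k)=\frac{(k+1)\nu(k+1)}a\quad(0\le k<b),\qquad \hat\nu(b)=1-\frac{\bar k}a\ge0 .
$$

Then $\hat\nu$ sums to one and agrees with $\nu$ on $\{m,\dots,b-1\}$. Its only mass below $m$ is $e(a,m)$, at $m-1$. Consequently,

$$
\hat\nu(b)=\nu(b)-e(a,m),\qquad \sum_k\min\{\nu(k),\hat\nu(k)\}=1-e(a,m). \tag{EC.4}
$$

We have $1/\nu_{a,m}(m)=\sum_{l=0}^{b-m}a^l\,m!/(m+l)!$. So $e(a,m)$ is increasing in $m$ and nonincreasing in $a$. Comparing likelihood ratios shows that $\bar k(a,m)$ is nondecreasing in both arguments.

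**The inequality.** Take an optimal solution $x$ of (EC.3) for $\varepsilon=1$. Let $t_j=\sum_{k\le b}x_{k,j}$, and put

$$
\rho=\min\Big\{1,\ \sum_jt_jd_j(b)/\bar D\Big\}.
$$

Then $\sum_jt_jp_j/\bar P\ge1$, and the time spent at level $B$ supplies $G_b\ge1-\rho$. If $\rho=0$, moving all the times $t_j$ to level $b$ gives overlap at least one at no extra cost. So assume $\rho>0$.

Fix $m$, and let $a=b/\rho$ and $\nu=\nu_{a,m}$. Keep the time already spent at level $B$. Replace the rest by time $t_j\nu(k)$ in configuration $j$ at each level $k\le b$. Finally, add time $t_j(1-\bar k/b)$ in configuration $j$ at level $B$. All of this is allowed because the menu is unrestricted.

We have $d_j(k)\ge d_j(b)k/b$ for $k\le b$, and $d_j(B)\ge d_j(b)$. Hence the new solution has $F_k\ge\nu(k)$ for all $k$, and $G_k\ge\hat\nu(k)$ for $k<b$. At the top level,

$$
G_b\ge1-\rho+\rho(1-\bar k/b)=\hat\nu(b).
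$$

By (EC.4), the new solution is feasible for the budget $e(a,m)\le e(b,m)$. Its cost is at most

$$
\frac{2-\bar k(a,m)/b}{\kappa(1)}\le\frac{1+\Delta_b(e(b,m))}{\kappa(1)} .
$$

This proves (7) at the vertices of $\Delta_b$. Convexity of (EC.3) proves it between them.

For sharpness we use the following dual bound.

**Lemma EC.1.** *Let $\theta>0$, $0\le m\le b$ and $m<a$. Put $y_k=\theta/(1-m/a)$ for $k\le m$, and $y_k=\theta+(k/a)y_{k-1}$ for $m<k\le b$. Then $y$ is nondecreasing, and*

$$
(1+\theta-y_k)+\frac ka\,y_{k-1}\le1\quad(0\le k\le b),\qquad\text{with equality for }k\ge m. \tag{EC.5}
$$

*If $y_b\le1+\theta$, then every feasible solution of (EC.3) satisfies*

$$
\sum_k\big[(1+\theta-y_k)F_k+y_kG_k\big]\ge1+\theta-\varepsilon(y_b-y_0). \tag{EC.6}
$$

*Proof.* The recursion also holds at $k=m$. Monotonicity follows by induction, and (EC.5) follows by substitution. Since $y_0\le y_k\le y_b$, the $k$th term of (EC.6) is at least

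$$
(1+\theta-y_b)F_k+y_0G_k+(y_b-y_0)\min\{F_k,G_k\}.
$$

Sum over $k$ and apply the constraints of (EC.3). ∎

**Sharpness.** Take a single configuration with $p_j=\bar P$, $s_j=\bar D/b$, $k_j=b$ and $\ell_j=B$. Apply the lemma with $a=b$ and $m<b$, choosing $\theta$ so that $y_b=1$.

By (EC.5), a unit of time at level $k\le b$ contributes at most one to the left side of (EC.6), with equality for $k\ge m$. A unit of time at level $B$ contributes $y_b=1$. Therefore

$$
1/\kappa(\varepsilon)\ge1+\theta-\varepsilon(1-y_0).
$$

For $m'\in\{m,m+1\}$, let $\nu=\nu_{b,m'}$. Spend time $\nu(k)$ at each level $k\le b$, and time $1-\bar k/b$ at level $B$. This solution has $F_k=\nu(k)$ and $G_k=\hat\nu(k)$, and it uses only levels $k\ge m$.

The two profiles differ in at most two places. At $k=b$ we have $F_k\ge G_k$ and $y_k=y_b$. At $k=m'-1$ we have $F_k=0$ and $y_k=y_0$. So every inequality above is an equality at $\varepsilon=e(b,m')$.

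The affine lower bound thus agrees with $1+\Delta_b$ at both ends of $[e(b,m),e(b,m+1)]$. With convexity, this gives $1/\kappa(\varepsilon)=1+\Delta_b(\varepsilon)$ on $[0,1]$, and in particular $\kappa(1)=1$. By Theorem 1(2), exponential lengths give equality throughout (7).

**Estimates.** The identity $\bar k(b,0)=b(1-E(b,b))$ gives $\Delta_b(0)=E(b,b)$. For $\varepsilon>0$, let $l=\min\{\lceil1/\varepsilon\rceil,B\}$ and $m=B-l$. The law $\nu_{b,m}$ is nondecreasing on its $l$ points. So either $m=0$ or $e(b,m)\le1/l\le\varepsilon$. Also $b-\bar k(b,m)\le(l-1)/2\le1/(2\varepsilon)$. Since $\Delta_b$ is nonincreasing, $\Delta_b(\varepsilon)\le1/(2\varepsilon b)$. ∎

## EC.4 Proof of Corollary 1

**Part 1.** Measure time in units of $\tau\bar P/C$. A unit of mixed time at level $k\le b$ supplies $F_k=1$ and $G_{k-1}=k/a$. A unit of solo time at level $k$ supplies $G_{k-1}=k\gamma\tau/a$.

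Let $\nu=\nu_{a,m}$ with $a\ge b$ or $m=0$. Use mixed time $\nu(k)$ at each level $k\le b$, and solo time $(a-\bar k)/(B\gamma\tau)$ at level $B$. By (EC.4), this is feasible in (EC.3) for the budget $e(a,m)$. Its cost is

$$
1+\frac{a-\bar k(a,m)}{B\gamma\tau}. \tag{EC.7}
$$

For $m=0$, this is the claimed value of $1/\kappa(0)$.

For the matching lower bound, apply Lemma EC.1 with $m=0$. Erlang's recursion $1/E(k,a)=1+(k/a)/E(k-1,a)$ gives $y_k=\theta/E(k,a)$. Choose $\theta$ so that $y_b=a/(B\gamma\tau)$. Then $y_b-\theta=\bar k(a,0)/(B\gamma\tau)\le1$, as the lemma requires.

Every unit of time contributes at most one to the left side of (EC.6). For mixed time below level $B$, this is (EC.5). Mixed time at level $B$ contributes $b/(B\gamma\tau)\le1$. Solo time at level $k$ contributes $k\gamma\tau y_{k-1}/a\le1$. Hence the cost at $\varepsilon=0$ is at least $1+\theta=1+aE(b,a)/(B\gamma\tau)$.

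For $\varepsilon=1$, mixed time $t\ge1$ is needed, and the least possible solo time is then $(a-bt)^+/(B\gamma\tau)$. Their sum is nondecreasing in $t$, so $t=1$ is optimal. This gives the formula for $\kappa(1)$.

If $a>b$, then (EC.7) with $m=b$ attains this value, with budget $e(a,b)=b/a$. Under $\nu_{a,0}$, successive probabilities of $b-k$ have ratio at most $b/a$. Comparison with a geometric law gives $b-\bar k(a,0)\le b/(a-b)$. Therefore

$$
\frac{\kappa(1)}{\kappa(0)}-1=\frac{b-\bar k(a,0)}{B\gamma\tau+a-b}\le\frac b{a(a-b)} .
$$

**Part 2.** Assume $R^\star>0$, and let $(r_i,\phi)$ attain it. Consider the workload that mixes the classes in proportions $r_i$. Mixed time $\phi$ at level $b$ and solo time $1-\phi$ at level $B$ show that $\kappa(1)\ge\sum_ir_i$.

Keep each class-$i$ arrival independently with probability $r_i/(\lambda_i(1+\Delta_b(\varepsilon)))$. The kept stream is Poisson and has this workload. By Theorem 3, its rate per GPU is at most $\kappa(\varepsilon)$, so Theorem 2 applies. Rejection does not depend on the class, and at most $nB$ admitted requests are unfinished at time $T$. The revenue bound follows. ∎

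## EC.5 Proof of Proposition 1

At a sustainable rate $\lambda$, the truncation argument of EC.1 shows that the additional time occupies at least a fraction $\lambda\bar A$ of GPU time in the limit. The menu has the remaining time. So $\lambda\le(1-\lambda\bar A)\kappa(1)$, which is the upper bound on $\kappa^c_{\mathcal W}(1)$.

For achievability, build the flows (3) for $\lambda=\kappa(\varepsilon)$. Let the arrival rate per GPU be $\lambda/(1+\lambda\bar A)$, and divide each $\Lambda_f$ by $1+\lambda\bar A$.

For a running GPU $g$, let $\Gamma_g=1+\sum_l\sigma_lc_l$, where the $\sigma_l$ are the individual speeds from (4) with $\chi_1=\chi_2=1$. This is an observable function of that GPU's own state. Run the GPU at the speeds (4) divided by $\Gamma_g$. This is feasible, with some idling when an indicator vanishes.

Multiply the density of $\mu$ by $\prod_{g\text{ running}}\Gamma_g$, and initialize from the resulting law. Parametrize each GPU's line of motion by elapsed real time. In these coordinates, the new measure is uniform and the velocity is constant. So the occupation calculation in Step 2 of EC.2 applies.

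In the flux through a face belonging to $g$, the factor $\Gamma_g$ cancels against the slowdown. For each cycle of Step 3, all three transitions therefore acquire the same factor, namely the product of $\Gamma_g$ over the GPUs that are running in $z$. The balance equations persist, and the new measure is invariant.

After summing over levels and integrating over marks, a running GPU has weight $1+\lambda\bar A$. Here we use $\sum_k(u^0_k+u^1_k)=\sum_k(u^0_k+u^2_k)=\lambda$. The rescaling of $\Lambda_f$ multiplies the weight of a waiting GPU by the same factor. Hence the law of the flags is unchanged, and Step 4 applies.

So $\lambda/(1+\lambda\bar A)$ is $\varepsilon$-sustainable. This proves the first claim, and taking $\varepsilon=1$ completes the second. The last claim follows from Theorem 3. ∎

## EC.6 Proof of Proposition 2

Use the single configuration from the sharpness part of EC.3, with $\bar P=\bar D=1$. Then $\kappa(1)=1$, and each phase has total speed at most one. Let $D=1$. Let $P=q$ with probability $1-q$, and otherwise let $P=(1-q+q^2)/q$. Call prompts of the second kind *large*.

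Suppose $\lambda$ is sustainable. All quantities below are limiting rates per GPU. Consider the periods in which a GPU has started a large prompt and not yet finished it. These periods take at least a fraction $\lambda(1-q)$ of the time, and they begin at rate at most $q\lambda$.

No prefill on that GPU finishes inside such a period, so at most $B$ units of decode work are done in it. The remaining decode work has rate at least $\lambda(1-qB)$, and it needs at least that fraction of time outside these periods. Hence

$$
\lambda(2-q-qB)\le1 .
$$

Taking $q$ small proves the claim. ∎
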